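# Limits of Search in Bisimulation-Based Policy Transfer: A Dichotomy for Every Source

Claude

*Autonomous unpublished manuscript*

## Abstract

Castro & Precup (2010) compare a solved source MDP with a target MDP through an optimistic and a pessimistic distance, and propose combining the two in a branch-and-bound search. These distances bracket the bisimulation distance between the optimal behavior of the source and the behavior of any stationary target policy. We determine how much search can add in the worst case. Fix any finite source, any discount factor and any two thresholds, all rational. The task is to decide whether the best stationary randomized policy of a given target has distance at most the lower threshold or above the upper one. We prove that either the optimistic distance answers this correctly on every target, or the task is NP-hard. For some sources, it is NP-hard even to tell the optimistic end of the bracket from a point arbitrarily close to the pessimistic end. We also evaluate the best approximation factor for minimal sources with at least two states, each having a predecessor. Unless P = NP, no finite factor is achievable in general. If target rewards depend only on the state, the best factor lies between $\kappa$ and $2\kappa-1$, for an explicit parameter $\kappa$ of the source. These results concern behavioral distance, not expected return.

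## Introduction

An agent that has solved a small Markov Decision Process (MDP) may want to reproduce the solution in a larger one. Bisimulation metrics (Ferns et al., 2004) measure how well it succeeds. If the target, run under some policy, is close to the source run under its optimal policy, then the two have similar returns. They also collect similar rewards at similar times, and resolve their uncertainty in similar ways.

Castro & Precup (2010) introduced two distances for this setting. The *pessimistic* distance compares the optimal action of the source with the least similar target action, and the *optimistic* distance compares it with the most similar one. The optimistic version did best in their experiments, but came with no guarantee. They close by suggesting that the two could drive a branch-and-bound search for a policy worth transferring.

They do not specify the objective of this search, but there is a natural one. Branching fixes the action at a target state, which can only raise the optimistic distance and lower the pessimistic one. Once all actions are fixed, both equal the bisimulation distance between the source and the resulting policy. Such a search therefore looks for the stationary policy that best imitates the source.

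In this paper we show that the root of the search tree already has the best worst-case accuracy of any polynomial-time bound, unless P = NP. This holds for each source and each discount factor separately, with no loss in the constants, when stationary policies are allowed to randomize. The hardness results also hold for deterministic policies.

The optimistic distance describes an agent that remembers which source state it is imitating. A stationary policy has no memory, but it may be able to store information in its environment. From a Boolean formula we build an environment that works as a memory if the formula is satisfiable, and is no more useful than fresh coin flips otherwise. Attaching it to a target changes neither the optimistic nor the pessimistic distance. Hence a single example on which the optimistic distance is inaccurate becomes an NP-hardness proof with the same gap.

We begin with notation and related work, and then define the search problem. Next we construct the memory and derive the limits on search. We end by evaluating the best approximation factor.

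## Background

All state and action sets are finite, all numerical data are rational, and rewards lie in $[0,1]$. The discount factor is $\gamma\in(0,1)$, and $H=1/(1-\gamma)$. We write $[n]=\{1,\dots,n\}$, and $Pf$ for the mean of a function $f$ under a distribution $P$.

The *source* is a solved MDP with state set $S_1$. Only its optimal actions matter, so we treat it as a Markov chain with rewards $r(s)$ and next-state distributions $p(s)$. A *target* is an MDP $M=\langle S_2,A,P,R\rangle$, given by explicit tables, together with an initial distribution $\mu$. In all complexity statements the source and $\gamma$ are fixed, and the target is the input.

For a cost function $d$, the Kantorovich distance $T_K(d)(P,Q)$ is the least expected cost of a coupling of $P$ and $Q$. By duality it equals the maximum of $Pu-Qv$ subject to $u(x)-v(y)\le d(x,y)$. If $d$ is a pseudometric, then $T_K(d)$ obeys the triangle inequality and equals the maximum of $Pf-Qf$ over 1-Lipschitz functions $f$.

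On any disjoint union of Markov chains with rewards, the *bisimulation metric* is the unique solution of
$$d(x,y)=|R(x)-R(y)|+\gamma\,T_K(d)(P(x),P(y)).$$
It is a pseudometric bounded by $H$ (Ferns et al., 2004, up to scaling).

We read the two distances of Castro & Precup (2010) as fixed-point equations. The optimistic distance satisfies
$$d_{Opt}(s,(t,b))=|r(s)-R(t,b)|+\gamma\,T_K(d_{Opt})(p(s),P(t,b)),\qquad d_{Opt}(s,t)=\min_{b\in A}d_{Opt}(s,(t,b)).$$
The pessimistic distance $d_\approx$ satisfies the same equations with $\max$ in place of $\min$. All three operators are monotone contractions, so each distance is the limit of iterates started from zero.

The only deep result we use is the hardness of Label Cover. An instance is a bipartite graph with sides $U$ and $W$, in which all vertices of $U$ have the same positive degree. Each edge $uw$ carries a map $\phi_{uw}:\Sigma\to\Lambda$. A labeling assigns $\alpha_u\in\Sigma$ to each $u$ and $\ell_w\in\Lambda$ to each $w$. It satisfies the edge $uw$ if $\phi_{uw}(\alpha_u)=\ell_w$.

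**Theorem 1.** (From Arora & Safra, 1998; Arora et al., 1998; Raz, 1998) *For every $\delta>0$ there are finite alphabets $\Sigma,\Lambda$ and a polynomial-time map from 3-CNF formulas to Label Cover instances with the following properties. If the formula is satisfiable, some labeling satisfies every edge. Otherwise, no labeling satisfies more than a fraction $\delta$ of the edges.*

Several lines of work are related to ours. Santara et al. (2019) use the transfer distances to guide exploration, and Tao et al. (2025) bound the regret of a policy transferred through a state mapping. Castro (2020) studies bisimulation metrics under a fixed policy, and Calo et al. (2026) fit parametric Markov chains by minimizing such a metric. The closest complexity results are those of Kiefer & Tang (2020; 2024) for labelled MDPs. They show that it is NP-complete to decide whether a memoryless strategy can make two states bisimilar, and $\exists\mathbb R$-complete to minimize the undiscounted distance over such strategies. Both systems are part of their input. Our results fix an arbitrary source and locate the exact threshold at which approximation becomes hard. The idea of letting a memoryless policy write to an external memory appears in Littman (1994) and Peshkin et al. (1999).

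## Searching for a transferable policy

A *policy* is a stationary map $\pi:S_2\to Dist(A)$. It defines a Markov chain on state-action pairs: $(t,b)$ has reward $R(t,b)$ and moves to $(t',b')$ with probability $P(t,b)(t')\,\pi(t')(b')$. When $\pi$ is deterministic we identify $t$ with $(t,\pi(t))$. As in nearest-state transfer, the target is compared with whichever source state is closest.

**Definition 2.** *The distance of a policy $\pi$ is*
$$D(\pi)=\mathbb E_{t\sim\mu,\;b\sim\pi(t)}\ \min_{s\in S_1}d(s,(t,b)),$$
*where $(t,b)$ is a state of the chain of $\pi$. We also set*
$$D^*(M)=\inf_\pi D(\pi),\qquad D_{Opt}(M)=\mathbb E_{t\sim\mu}\min_s d_{Opt}(s,t),\qquad D_\approx(M)=\mathbb E_{t\sim\mu}\min_s d_\approx(s,t).$$

**Lemma 3.** *Every policy satisfies $D_{Opt}(M)\le D(\pi)\le D_\approx(M)$. Both $D_{Opt}(M)$ and, for rational $\pi$, $D(\pi)$ can be computed exactly in polynomial time.*

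**Proof:** We show $d_{Opt}(s,(t,b))\le d(s,(t,b))\le d_\approx(s,(t,b))$ by induction on the iterates. For the first inequality, take an optimal coupling of $s'$ with $(t',b')$ and discard $b'$. For the second, take an optimal coupling of $s'$ with $t'$ and then draw $b'\sim\pi(t')$. The bracket follows.

Let $F$ be the optimistic operator on functions $x:S_1\times S_2\to\mathbb R$. Its fixed point is the pointwise largest $x$ with $x\le F(x)$. By duality, this condition says that for each $(s,t,b)$ there are vectors $u,v$ with
$$x(s,t)\le|r(s)-R(t,b)|+\gamma\big(p(s)u-P(t,b)v\big),\qquad u(s')-v(t')\le x(s',t')\ \text{ for all } s',t'.$$
Maximizing $\sum x(s,t)$ is therefore a linear program of polynomial size. Applying it to the chain of $\pi$, viewed as an MDP with one action, gives $D(\pi)$. (For chains, polynomial-time computability is due to Chen et al., 2012.) □

The optimistic distance is the cost of a process that runs a copy of the source alongside the target, as in controller refinement (Haesaert et al., 2017). For each $(s,t)$, fix a minimizing action $b_{st}$ and an optimal coupling $\omega_{st}$ of $p(s)$ with $P(t,b_{st})$. We choose $\omega_{st}$ to be a vertex of the transportation polytope, so it is rational. Let $\hat s(t)$ minimize $d_{Opt}(\cdot,t)$.

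The *tracking process* starts at $t_0\sim\mu$ and $s_0=\hat s(t_0)$, and draws $(s_{n+1},t_{n+1})\sim\omega_{s_nt_n}$. Unrolling the fixed-point equation gives
$$D_{Opt}(M)=\sum_{n\ge0}\gamma^n\,\mathbb E\,|r(s_n)-R(t_n,b_{s_nt_n})|.\tag{1}$$

A stationary policy does not see $s_n$, and the following example shows that this matters. Let the source alternate between two states with rewards 0 and 1. Let the target have one state and two self-loops, with rewards 0 and 1. Then $D_{Opt}=0$. Under a stationary policy the rewards are independent and identically distributed, so the mismatch probabilities at times $2j-1$ and $2j$ sum to one. Hence
$$D^*\ge\sum_{j\ge1}\gamma^{2j}=\frac{\gamma^2}{1-\gamma^2}>\frac H2-\frac34.\tag{2}$$

We will compare policies on different targets using a standard coupling estimate. Below, $\mathrm{TV}$ denotes total variation distance.

**Lemma 4.** *Let $h$ be a reward-preserving map from the states of one chain to the states of another. Let $e(x)$ be the $\mathrm{TV}$ distance between the image of $P(x)$ under $h$ and $P(h(x))$. If $(x_n)$ is a run of the first chain, from any initial distribution, then*
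$$\mathbb E\,d(x_0,h(x_0))\le H\sum_{n\ge0}\gamma^n\,\mathbb E\,e(x_n).$$

**Proof:** Couple $x'\sim P(x)$ with $y'\sim P(h(x))$ so that $y'\ne h(x')$ has probability $e(x)$. Since $d\le H$, we get $d(x,h(x))\le He(x)+\gamma\,\mathbb E\,d(x',h(x'))$. Iterating gives the claim. □

## Hiding memory in the target

We enlarge the target by a component that has no effect on its rewards or its dynamics.

**Definition 5.** *A device $\mathcal Z=\langle Z,B,Q,\nu\rangle$ is an MDP without rewards, with states $Z$, actions $B$, transitions $Q$ and initial distribution $\nu$. The target $M\times\mathcal Z$ has states $S_2\times Z$, actions $A\times B$ and initial distribution $\mu\otimes\nu$. Action $(b,\sigma)$ at $(t,z)$ earns $R(t,b)$, and the next state is drawn from $P(t,b)\otimes Q(z,\sigma)$.*

The projection onto $M$ is an MDP homomorphism. Thus $(t,z)$ and $t$ are lax-bisimilar in the sense of Taylor et al. (2009).

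**Lemma 6.** *Attaching a device leaves $D_{Opt}$ and $D_\approx$ unchanged, and*
$$D_{Opt}(M)\le D^*(M\times\mathcal Z)\le D^*(M).$$

**Proof:** If a cost does not depend on $z$, then $T_K$ depends only on the marginal law of $t$. By induction, the iterates of $d_{Opt}$ and $d_\approx$ at $(s,(t,z))$ equal those at $(s,t)$. The first inequality now follows from Lemma 3. For the second, run a policy of $M$ with a fixed device action, and apply Lemma 4 to the projection, for which $e=0$. □

We now construct devices for which it is hard to tell which end of this range applies. The device writes a message into one cell of a table and fills the other cells with noise. Writer and reader can agree on the cell only if they share a good Label Cover labeling. The analysis is a degree-one case of long-code decoding (Bellare et al., 1998; Håstad, 2001).

**Lemma 7.** *Fix integers $L,N\ge1$ and rationals $\zeta,\eta\in(0,1)$. There is a polynomial-time map from 3-CNF formulas to devices, with a constant number of actions and with states $z=(y,c,\xi)$ where $\xi\in[N]$, such that:*

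1. *The law $Q(z,\sigma)$ depends on $z$ only through $c$; we write it as $Q(c,\sigma)$. Under $\nu$ and under every $Q(c,\sigma)$, the last two coordinates are uniform, and independent of each other and of the first.*
2. *If the formula is satisfiable, there is a map $\mathrm{read}(y)\in\{0,\dots,L\}$ that equals $0$ with probability $1-\zeta$ under $\nu$. Moreover, for each $c$ and each $i\in[L]$ there is an action $\mathrm{write}(c,i)$ after which $\mathrm{read}(y')=i$ with probability one.*
3. *If the formula is unsatisfiable, then every $f:Z\to[0,1]$ satisfies, for uniform $c$,*
$$\mathbb E_c\max_{\sigma\in B}|Q(c,\sigma)f-\nu f|\le\eta .$$

**Proof:** Apply Theorem 1 with $\delta=\zeta\eta^2/L$, and let $m=\lceil\eta^{-2}\rceil$. Write $w\sim u$ for a uniform neighbor of $u$. A *table* is a function $a:\Lambda\to\{0,\dots,L\}$. A *noise table* has independent entries with law $q$, where $q(0)=1-\zeta$ and $q(i)=\zeta/L$ for $i\in[L]$.

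The coordinate $y=(w,a)$ consists of a vertex of $W$ and a table. The coordinate $c=(u_1,\dots,u_m)$ lies in $U^m$. An action is a tuple $\sigma=(\alpha_1,\dots,\alpha_m,i)\in\Sigma^m\times[L]$. The next state is generated as follows:

- Draw $j\in[m]$ uniformly, and draw $w'\sim u_j$.
- Draw a noise table $a'$, and overwrite its entry at $\phi_{u_jw'}(\alpha_j)$ with $i$.
- Draw $c'$ and $\xi'$ uniformly and independently.

Under $\nu$, the vertex $w$ is a uniform neighbor of a uniform $u$, the table is pure noise, and $c,\xi$ are uniform and independent. Since $m$, $L$, $N$ and the alphabets are constants, the construction takes polynomial time. Property 1 is immediate.

For property 2, take a labeling that satisfies all edges. Set $\mathrm{read}(w,a)=a(\ell_w)$ and $\mathrm{write}(c,i)=(\alpha_{u_1},\dots,\alpha_{u_m},i)$. The overwritten cell is then always the cell that is read.

For property 3, let $f_w(a)$ be the average of $f((w,a),c',\xi')$ over $c'$ and $\xi'$. With expectations over a noise table $a$, define
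$$g_w(\ell,i)=\mathbb E[f_w(a)\mid a(\ell)=i]-\mathbb E f_w(a),\qquad I_w(\ell)=4\sum_{i=0}^L q(i)\,g_w(\ell,i)^2 .$$
The function $a\mapsto g_w(\ell,a(\ell))$ is the orthogonal projection of $f_w$ onto the mean-zero functions of $a(\ell)$. These subspaces are mutually orthogonal, because the entries are independent. Bessel's inequality gives $\sum_\ell I_w(\ell)\le4\operatorname{Var}(f_w)\le1$.

For $u\in U$, let
$$\beta(u)=\max_{\alpha\in\Sigma,\ i\in[L]}\big|\mathbb E_{w\sim u}\,g_w(\phi_{uw}(\alpha),i)\big|,$$
and label $u$ with a maximizing $\alpha_u$. Label each $w$ at random, giving $\ell$ probability at least $I_w(\ell)$. No labeling satisfies more than a fraction $\delta$ of the edges, so $\mathbb E_u\mathbb E_{w\sim u}I_w(\phi_{uw}(\alpha_u))\le\delta$. For $i\in[L]$ we have $g_w(\ell,i)^2\le L\,I_w(\ell)/(4\zeta)$. By Jensen's inequality,
$$\big(\mathbb E_u\beta(u)\big)^2\le\frac{L\delta}{4\zeta}=\frac{\eta^2}4 .$$

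Finally, let $G(u)=\mathbb E_{w\sim u}\mathbb E f_w(a)$. This lies in $[0,1]$, and its mean over uniform $u$ is $\nu f$. The transition rule gives
$$Q(c,\sigma)f=\frac1m\sum_{j=1}^m\Big(G(u_j)+\mathbb E_{w\sim u_j}\,g_w(\phi_{u_jw}(\alpha_j),i)\Big),$$
and therefore
$$\max_\sigma|Q(c,\sigma)f-\nu f|\le\Big|\frac1m\sum_jG(u_j)-\nu f\Big|+\frac1m\sum_j\beta(u_j).$$
The $u_j$ are independent and uniform, so the first term has mean at most $1/(2\sqrt m)\le\eta/2$. The second also has mean at most $\eta/2$. □

We can now turn any target into a family of hard targets.

**Theorem 8.** *Fix a source, a discount factor, a target $M$ and $\varepsilon>0$. There is a polynomial-time map from 3-CNF formulas to devices $\mathcal Z$ with a constant number of actions, such that:*

1. *if the formula is satisfiable, some deterministic policy of $M\times\mathcal Z$ has distance at most $(1+\varepsilon)D_{Opt}(M)$;*
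2. *if it is unsatisfiable, every policy of $M\times\mathcal Z$ has distance at least $D^*(M)-\varepsilon$.*

**Proof:** Let $\Gamma$ be the set of pairs $(s,t)$ that the tracking process visits with positive probability. By (1), if $D_{Opt}(M)=0$ then $d_{Opt}$ vanishes on $\Gamma$. In all cases we can therefore choose a rational $\zeta\in(0,1)$ with
$$\zeta\max_\Gamma d_{Opt}\le\varepsilon D_{Opt}(M).$$
Identify $\Gamma$ with $[L]$. Let $N$ be a common denominator of the conditional probabilities $\omega_{st}(s'\mid t')$. Apply Lemma 7 with $\eta\le\varepsilon/(H^2|S_2||A|)$.

*The satisfiable case.* Whenever $(s,t)\in\Gamma$ and $P(t,b_{st})(t')>0$, choose a function $\mathrm{next}(s,t,t',\cdot):[N]\to S_1$ that sends the uniform law to $\omega_{st}(\cdot\mid t')$. For $z=(y,c,\xi)$ define
$$\psi(t',z)=\begin{cases}\mathrm{next}(s,t,t',\xi)&\text{if }\mathrm{read}(y)=(s,t)\in\Gamma\text{ and }P(t,b_{st})(t')>0,\\ \hat s(t')&\text{otherwise.}\end{cases}$$
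Call $(t,z)$ *good* if $(\psi(t,z),t)\in\Gamma$. Every state with $\mu(t)>0$ is good, whichever case applies. At a good state with $\psi(t,z)=s$, let $\pi$ play
$$\big(b_{st},\ \mathrm{write}(c,(s,t))\big).$$
Elsewhere let $\pi$ play any fixed action.

Consider a step from such a good state to $(t',z')$. We have $\mathrm{read}(y')=(s,t)$, and $\xi'$ is uniform and independent of $t'$. Hence $(\psi(t',z'),t')$ has law $\omega_{st}$. In particular, $(t',z')$ is good, and pairing it with $\psi(t',z')$ gives a coupling with $p(s)$.

Let $E(t,z)=d(\psi(t,z),(t,z))-d_{Opt}(\psi(t,z),t)$. Using this coupling in the equation for $d$, and $\omega_{st}$ in the equation for $d_{Opt}$, we obtain $E(t,z)\le\gamma\,\mathbb E\,E(t',z')$. Taking the maximum over good states shows that $E\le0$ on them.

At time zero, $\mathrm{read}(y)=0$ with probability $1-\zeta$, and then $\psi(t,z)=\hat s(t)$. Thus
$$D(\pi)\le\mathbb E\,d_{Opt}(\psi(t,z),t)\le D_{Opt}(M)+\zeta\max_\Gamma d_{Opt}\le(1+\varepsilon)D_{Opt}(M).$$

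*The unsatisfiable case.* Let $\pi'$ be any policy of $M\times\mathcal Z$. Let $f_{tb}(z)$ be the probability that its action at $(t,z)$ has first component $b$. Define a policy of $M$ by $\pi(t)(b)=\nu f_{tb}$.

The map $h((t,z),(b,\sigma))=(t,b)$, from the chain of $\pi'$ to the chain of $\pi$, preserves rewards. From $x=((t,z),(b,\sigma))$, the image of the next state is $(t',b')$ with probability $P(t,b)(t')\cdot Q(c,\sigma)f_{t'b'}$. From $h(x)$, the corresponding probability is $P(t,b)(t')\cdot\nu f_{t'b'}$. Therefore
$$e(x)\le\sum_{t',b'}\max_{\sigma'}|Q(c,\sigma')f_{t'b'}-\nu f_{t'b'}| .$$
The right side depends only on $c$, and $c$ is uniform at every time step under every policy. By Lemma 7, $\mathbb E\,e(x_n)\le|S_2||A|\eta$ for all $n$. Lemma 4 then gives $\mathbb E\,d(x_0,h(x_0))\le\varepsilon$.

The law of $h(x_0)$ is exactly the initial law of the chain of $\pi$. By the triangle inequality, $D(\pi')\ge D(\pi)-\varepsilon\ge D^*(M)-\varepsilon$. □

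Lemma 6 and the first case give the optimistic distance an exact meaning:
$$D_{Opt}(M)=\inf_{\mathcal Z}D^*(M\times\mathcal Z).$$

## Limits of branch-and-bound

A branch-and-bound search maintains a lower bound and an incumbent policy. Theorem 8 limits both, whatever rules are used for branching and pruning.

**Corollary 9.** *Assume $\mathrm P\ne\mathrm{NP}$. Fix a source, a discount factor, a target $M$ and a rational $\varepsilon>0$.*

1. *Consider a polynomial-time algorithm whose output is always a lower bound on the distance of every deterministic policy. On some $M\times\mathcal Z$ it outputs at most $(1+\varepsilon)D_{Opt}(M)$, although $D^*(M\times\mathcal Z)\ge D^*(M)-\varepsilon$.*
2. *Consider a polynomial-time algorithm that outputs a policy. On some $M\times\mathcal Z$ this policy has distance at least $D^*(M)-\varepsilon$, although a deterministic policy has distance at most $(1+\varepsilon)D_{Opt}(M)$.*

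**Proof:** Use the devices of Theorem 8 with error $\varepsilon/2$. If part 1 failed, the output would exceed $(1+\varepsilon)D_{Opt}(M)$ exactly for the unsatisfiable formulas. If part 2 failed, the returned policy would have distance below $D^*(M)-\varepsilon$ for satisfiable formulas, and at least $D^*(M)-\varepsilon/2$ for the others. This distance is computable by Lemma 3. In both cases we could decide satisfiability in polynomial time. □

We now obtain a complete classification. Let $\mathcal C$ be either the class of all targets, or the class of targets with *state rewards*, meaning that $R(t,b)=R(t)$ for all $b$. For rationals $0\le\tau_1\le\tau_2$, let $\mathrm{Gap}(\tau_1,\tau_2)$ be the following problem. Given $M\in\mathcal C$ with either $D^*(M)\le\tau_1$ or $D^*(M)>\tau_2$, decide which holds.

**Theorem 10.** *For every source, every discount factor and all rationals $0\le\tau_1\le\tau_2$, either the polynomial-time test "$D_{Opt}(M)\le\tau_1$" solves $\mathrm{Gap}(\tau_1,\tau_2)$ on $\mathcal C$, or this problem is NP-hard.*

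**Proof:** By Lemma 3, the test can err only on a target with $D_{Opt}(M)\le\tau_1$ and $D^*(M)>\tau_2$. Suppose that such an $M\in\mathcal C$ exists.

Add to $M$ a disjoint copy of the source, in which all actions behave alike, and move a small rational fraction of the initial mass onto it. This multiplies $D_{Opt}$ and $D^*$ by the same factor, slightly less than one. We may thus assume that $D^*(M)>\tau_2$, and that $D_{Opt}(M)$ is either zero or strictly less than $\tau_1$.

Choose $\varepsilon$ with $(1+\varepsilon)D_{Opt}(M)\le\tau_1$ and $D^*(M)-\varepsilon>\tau_2$. Both the added copy and the device keep the target in $\mathcal C$. Hence Theorem 8 reduces satisfiability to $\mathrm{Gap}(\tau_1,\tau_2)$. □

Say that $v$ *estimates $D^*$ within a factor $\lambda$* if $v\le D^*\le\lambda v$. Define
$$\rho=\sup_{M\in\mathcal C}\frac{D^*(M)}{D_{Opt}(M)},$$
where $0/0=1$ and a positive number divided by zero is $\infty$.

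**Corollary 11.** *If $\rho$ is finite, $D_{Opt}$ estimates $D^*$ within a factor $\rho$ on $\mathcal C$. For $1\le\lambda<\rho$, it is NP-hard to estimate $D^*$ within a factor $\lambda$, or to find a policy with $D(\pi)\le\lambda D^*$.*

**Proof:** The first claim follows from Lemma 3 and the definition of $\rho$. For the second we may increase $\lambda$ slightly to make it rational. Choose $M$ with $D^*(M)>\lambda D_{Opt}(M)$, and put $\tau=D_{Opt}(M)$. The test errs on $M$, so $\mathrm{Gap}(\tau,\lambda\tau)$ is NP-hard. An estimate $v$ solves this problem by comparison with $\tau$. A policy as in the statement yields the estimate $v=D(\pi)/\lambda$. □

These hardness results remain true if only deterministic policies are allowed. Indeed, the first case of Theorem 8 produces a deterministic policy, and the second case covers all policies.

The resulting gaps can be large even for two source states. For the alternating source, (2) shows that $\mathrm{Gap}(0,\tau)$ is NP-hard for every $\tau<\gamma^2/(1-\gamma^2)$. On the other hand, the distances from any state to the two source states sum to $H$, so *every* policy has distance at most $H/2$. Thus, even when perfect imitation is possible, it is NP-hard to improve on this trivial guarantee by $3/4$.

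To compare with the pessimistic distance we use a second example, which we call a *junction*. Take source states $s_1,\dots,s_k$, each with a *predecessor* $\bar s_i$, meaning that $p(\bar s_i)(s_i)>0$. Take also rewards $v_1,\dots,v_k$. Choose a rational $\theta>0$ that is at most every $p(\bar s_i)(s_i)$, and such that $2\theta H$ is at most every positive distance between source states. The target has actions $[k]$ and three kinds of states:

- A copy of the source.
- A state $t_*$, where action $j$ earns $v_j$ and moves into the copy according to $p(s_j)$.
- Entrances $t_1,\dots,t_k$. Entrance $t_i$ earns $r(\bar s_i)$ and moves into the copy according to $p(\bar s_i)$, except that mass $\theta$ is redirected from the copy of $s_i$ to $t_*$.

The action matters only at $t_*$, and $\mu$ is uniform on the entrances.

**Lemma 12.** *Let $c_{ij}=|r(s_i)-v_j|+\gamma T_K(d)(p(s_i),p(s_j))$. The junction satisfies*
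$$D_{Opt}\le\frac{\gamma\theta}k\sum_ic_{ii},\qquad D^*=\frac{\gamma\theta}k\min_j\sum_ic_{ij},\qquad D_\approx\le\gamma\theta\max_{i,j}c_{ij}.$$

**Proof:** Between the source and its copy, all three distances reduce to the metric $d$ of the source. Hence all three equal $c_{ij}$ between $s_i$ and $(t_*,j)$. To compare $\bar s_i$ with $t_i$, match each source state with its copy, apart from mass $\theta$ of $s_i$, which is matched with $t_*$. This gives both inequalities.

Now fix a policy $\pi$. A 1-Lipschitz function agrees on a source state and its copy, so duality gives
$$d(\bar s_i,(t_i,b))=\gamma\theta\max_f\Big(f(s_i)-\sum_j\pi(t_*)(j)f(t_*,j)\Big)=\gamma\theta\sum_j\pi(t_*)(j)\,c_{ij}.$$
The maximum is attained by $f=-d(s_i,\cdot)$. This distance is at most $\theta H$. By the choice of $\theta$ and the triangle inequality, no source state is closer to $(t_i,b)$ than $\bar s_i$ is. Averaging over $i$ and minimizing over $\pi(t_*)$ gives the formula for $D^*$. □

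**Corollary 13.** *For every discount factor and every $\varepsilon\in(0,1)$ there is a source for which it is NP-hard to distinguish $D^*=0$ from $D^*\ge(1-\varepsilon)D_\approx$, on targets with $D_{Opt}=0<D_\approx$.*

**Proof:** Take $k>1/\varepsilon$. The source has absorbing states numbered $1,\dots,2k$, where state $j$ has reward $j/(2k)$. State $s_i$ has reward zero and moves uniformly to the even-numbered absorbing states, except that $2i$ is replaced by $2i-1$. One more state, with reward zero, moves uniformly to the $s_i$.

The absorbing states lie on a line with spacing $H/(2k)$, so $d(s_i,s_j)=\gamma H/k^2$ for all $i\ne j$. With $v_j=r(s_j)$ we have $c_{ij}=d(s_i,s_j)$. Lemma 12 gives $D_{Opt}=0$, $D^*>0$ and $D^*\ge(1-1/k)D_\approx$. Now apply Theorem 8 with error $(\varepsilon-1/k)D_\approx$, and use Lemma 6. □

## The best approximation factor

By Corollary 11, the best polynomial-time factor for estimating $D^*$ is $\rho$, unless P = NP. We now evaluate it. In this section the source has at least two states and is *minimal*, meaning that distinct states are at positive distance. Define
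$$\kappa=\max_{s\ne s'}\frac{d(s,s')}{|r(s)-r(s')|}\in[1,\infty].$$

When $\kappa$ is small and the target has state rewards, the current reward nearly reveals which source state should be imitated. This suggests matching only the present reward and the distribution of the next one. Let $\Delta(s,t)=|r(s)-R(t)|$.

**Algorithm 1** rewardMatchTransfer$(S_1,M)$

```
for all t ∈ S_2, s ∈ S_1, b ∈ A do
    cost(t,s,b) ← (κ−1) Δ(s,t) + γκ T_K(Δ)(p(s), P(t,b))
end for
Minimize expected discounted cost in the MDP with states S_2,
    actions (s,b) and transitions P(t,b)
Let t ↦ (g(t), π(t)) be a deterministic optimal policy
return π
```

The algorithm solves one ordinary MDP. Each of its transport problems compares two distributions of rewards on the real line, so it can be solved by sorting.

**Lemma 14.** *If $\kappa<\infty$ and $M$ has state rewards, Algorithm 1 returns a deterministic policy with $D(\pi)\le(2\kappa-1)D_{Opt}(M)$.*

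**Proof:** Let $J$ be the optimal cost function of the auxiliary MDP. The tracking process, playing $(s_n,b_{s_nt_n})$ at time $n$, is a history-dependent strategy for this MDP. Put $\Delta_n=\mathbb E\,\Delta(s_n,t_n)$. Since $\omega_{st}$ couples $p(s)$ with $P(t,b_{st})$, the expected cost at time $n$ is at most $(\kappa-1)\Delta_n+\gamma\kappa\Delta_{n+1}$. By (1),
$$\mu J\le(2\kappa-1)D_{Opt}(M)-\kappa\Delta_0.\tag{3}$$

In the chain of $\pi$, define
$$\Phi(t)=(\kappa-1)\Delta(g(t),t)+\gamma T_K(d)\big(p(g(t)),P(t,\pi(t))\big).$$
For all $s$ and $t$, the definition of $\kappa$ gives
$$\gamma T_K(d)\big(p(s),p(g(t))\big)=d(s,g(t))-|r(s)-r(g(t))|\le(\kappa-1)\big(\Delta(s,t)+\Delta(g(t),t)\big).$$
Combining this with the triangle inequality for $T_K(d)$, we obtain
$$d(s,t)\le\kappa\Delta(s,t)+\Phi(t).\tag{4}$$
Bound the transport term in $\Phi(t)$ by using a coupling that is optimal for $\Delta$, and apply (4) to the successor states. This yields
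$$\Phi(t)\le\mathrm{cost}(t,g(t),\pi(t))+\gamma P(t,\pi(t))\Phi,$$
so $\Phi\le J$. Finally, (4) with $s=\hat s(t)$ gives $D(\pi)\le\kappa\Delta_0+\mu J$, and (3) completes the proof. □

**Theorem 15.** *Suppose that the source is minimal, has at least two states, and that every state has a predecessor.*

1. *For the class of all targets, $\rho=\infty$.*
2. *For the class of targets with state rewards, $\kappa\le\rho\le2\kappa-1$.*

**Proof:** Use a junction with $k=2$ and $s_1\ne s_2$. For part 1, take $v_j=r(s_j)$. Lemma 12 gives $D_{Opt}=0$ and $D^*=\gamma\theta\,d(s_1,s_2)/2>0$.

For part 2, take $v_1=v_2=r(s_1)$, so that the junction has state rewards. Then $c_{11}=0$ and $c_{22}=|r(s_1)-r(s_2)|$, while $c_{1j}+c_{2j}=d(s_1,s_2)$ for both values of $j$. Lemma 12 gives
$$\frac{D^*}{D_{Opt}}\ge\frac{d(s_1,s_2)}{|r(s_1)-r(s_2)|}.$$
Maximizing over the pair shows that $\rho\ge\kappa$. The upper bound is Lemma 14. □

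For these sources and for state rewards, the guarantee of Algorithm 1 is thus within a factor of two of the best possible, unless P = NP. The value of $\kappa$ separates four kinds of behavior:

- If all rows $p(s)$ are equal, then $\kappa=1$ and the algorithm is exact. In every other case $\kappa>1$, and exact optimization is NP-hard.
- If distinct states have rewards at least $\delta$ apart and any two rows share mass at least $\alpha$, then $d\le1/\alpha$. Hence $\kappa\le1/(\alpha\delta)$ for every horizon.
- If the source consists of two absorbing states, then $\kappa=H$.
- If two states have the same reward, as is typical of goal-directed tasks, then $\kappa=\infty$ and no finite factor is achievable unless P = NP.

## Discussion and future work

Theorem 10 resembles the results of Raghavendra (2008) and Manokaran et al. (2008), who convert the gap of a relaxation into a matching hardness bound under the Unique Games Conjecture. Dobzinski & Vondrák (2012) convert symmetry gaps for submodular problems into computational hardness by hiding the useful structure behind the solution of a formula. In our setting the hidden structure is a memory. The conversion gives ordinary NP-hardness and covers every pair of thresholds, including exact imitation.

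Our results do not say that a high return is hard to obtain, since the target can be solved in polynomial time. They say that it is hard to reproduce the behavior of the source with a stationary policy, and hard to certify that this cannot be done. They are also worst-case statements, and search may still help on particular targets.

Several questions remain open. In the tractable case of Theorem 10, the test does not produce a policy, and we do not know whether a matching one can always be found efficiently. The exact threshold is established for randomized policies. For deterministic ones, the hardness results and Algorithm 1 apply, but the threshold could be higher. The hard targets have a constant but large number of actions, so targets with very few actions may admit better bounds. Finally, we have not determined the exact value of $\rho$ between $\kappa$ and $2\kappa-1$.
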